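\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Passing Sharp Directions in Low-rank Zeroth-order Optimization\\ with Split Lazy Sampling}
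\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order fine-tuning algorithm LOZO perturbs a weight matrix by a product of two random rank-$r$ factors and keeps the right factor frozen for a period of many steps. Each period thus approximately minimizes the loss over a random subspace of rank-$r$ matrices. We ask how many \emph{sharp directions}, along which a convex loss may be arbitrarily curved or nonsmooth, such a subspace method can tolerate. For the subspaces of LOZO the answer is exactly $r-1$. We propose \emph{split lazy sampling}, which freezes a random number of columns of the left factor and the complementary columns of the right factor. It keeps the distribution of each perturbation and the memory cost unchanged, and it tolerates exactly $\binom{r+2}{2}-2$ sharp directions. No descent method with rank-$r$ updates tolerates more, even if it knows the loss. For $n\times n$ weights and $k\le(1-\delta)r^2/2$ sharp directions, the method needs $O_\delta\big(\kappa\frac nr(1+\frac kr)\log\frac1\varepsilon\big)$ periods, where $\kappa$ is the condition number of the rest of the loss. For $k\le n$ and $n\ge180r$, this is optimal up to a constant among all objective-independent distributions over linear spaces of matrices of rank at most $r$.
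\end{abstract}

\section{Introduction}

Fine-tuning a large language model is often limited by memory. Zeroth-order (ZO) methods relieve this limit by working with loss values only \citep{mezo}. The LOZO algorithm of Chen et al.~\citep{lozo} takes finite differences along a rank-$r$ matrix $UV^T$. It redraws $U$ at every step and redraws $V$ only once per period, a rule called \emph{lazy sampling}. Its authors showed that this makes LOZO an inexact form of \emph{random subspace minimization}, in which each period minimizes the loss over the updates $BV^T$.

The explicit guarantees for LOZO and related methods are proportional to the largest curvature of the loss. Neural network Hessians, however, typically have a few eigenvalues far above the rest \citep{sagun,gurari}. A gradient step is limited by these sharp directions. A minimization over a subspace need not be, because the subspace may contain useful updates orthogonal to all of them. For an $m\times n$ weight matrix the subspace of LOZO has dimension $mr$, which suggests room for thousands of sharp directions. This raises the following question.
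\begin{quote}
\emph{How many sharp directions can rank-$r$ subspace minimization get around, and does the answer depend on which part of $UV^T$ is frozen?}
\end{quote}

We answer the question exactly for strongly convex losses, measuring progress per period. Our contributions are as follows.
\begin{itemize}
\item We determine the tolerance of every rule that freezes, for each of the $r$ rank-one terms of $UV^T$, either its left or its right vector. It equals the area of an associated Young diagram minus two (Theorems \ref{thm:threshold} and \ref{thm:stall}). For LOZO it is $r-1$, however large $m$ and $n$ are.

\item We propose LOZO with random splits (LOZO-S), which freezes a uniformly random number of left vectors. Its tolerance is $\binom{r+2}{2}-2$, for example $43$ instead of $7$ at $r=8$. One more sharp direction can stop even a method that minimizes over \emph{all} rank-$r$ updates.

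\item We find the convergence rate of LOZO-S, with no extra logarithmic factor, up to any fixed fraction of this threshold (Theorem \ref{thm:rate}). The first $r$ sharp directions cost only a constant factor, after which the cost grows linearly. A matching lower bound holds for every distribution over linear spaces of rank at most $r$ (Theorem \ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

\textbf{Low-rank subspace training.} Optimizing one factor against a periodically resampled random factor underlies LOZO, RAC-LoRA \citep{rac} and RSO \citep{rso}; see \citep{primer} for a recent survey. Bernoulli-LoRA \citep{bernoulli} chooses at random which whole factor to train. These analyses allow nonconvex and stochastic losses, which we do not treat. Their bounds scale with the global smoothness constant, so they give no uniform rate on the class studied here. Spaces of the form $\{UA+BV^T\}$ are familiar as tangent spaces of fixed-rank manifolds, which have been used for ZO fine-tuning \citep{riem}. There the factors come from the iterate, whereas ours are random and their widths are random too.

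\textbf{Subspace methods and outlying curvature.} For unstructured sketches, subspace minimization is known to remove the effect of the top eigenvalues \citep{dr,dy}, and it can handle linear constraints under a nondegeneracy condition on the sketch \citep{nt}. The rates in \citep{dr,dy} do not cover a Kronecker-structured sketch such as $B\mapsto BV^T$, and our results show that their analogues for it are false. For coordinate minimization, it is classical that nonseparable nonsmooth terms can cause stalling \citep{tseng}.

\textbf{Linear spaces of matrices.} The number $\binom{r+2}{2}$ is the least codimension of an affine space containing no matrix of rank at most $r$ \citep{meshulam,dsp}. We borrow the triangular extremal example of that theory, and also a lemma of Flanders \citep{flanders}. The closest precedent for a quadratic gain from using both sides is due to Amsel et al.~\citep{amsel}. They approximate a matrix from a $q$-dimensional linear family with $\tilde O(\sqrt q)$ adaptively chosen products with the matrix and its transpose; see \citep{mr} for sparsity patterns. We need nonadaptive sketches, the exact threshold, and sharp bounds on conditioning. Our use of Young diagrams is a quantitative version of an idea from algebraic shifting, as used in bipartite rigidity \citep{knn}. Correcting errors with fresh batches of randomness follows the golfing scheme \citep{gross}.

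\section{Preliminaries}

This section recalls LOZO and defines the class of losses. The variable is $X\in\R^{m\times n}$. We assume $1\le r<\min\{m,n\}$ and put $N=\max\{m,n\}$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_2$, and the Hilbert--Schmidt norm of a linear map is $\|\cdot\|_\HS$. The orthogonal projection onto a subspace $S$ is $P_S$. We write $P^\perp=I-P$ for a projection $P$, and $[p]=\{1,\dots,p\}$. A Gaussian matrix has independent standard normal entries.

\subsection{LOZO and Random Subspace Minimization}

With Gaussian $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$, one step of LOZO on a loss $f$ is
\begin{equation}\label{eq:step}
X\gets X-\frac{\alpha}{r}\cdot\frac{f(X+\epsilon Z)-f(X-\epsilon Z)}{2\epsilon}\,Z,\qquad Z=UV^T.
\end{equation}
While $V$ is frozen, this is Gaussian ZO-SGD on $B\mapsto f(X+BV^T)$ \citep[Section 4.2]{lozo}. Solving each such subproblem exactly gives the recursion
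\begin{equation}\label{eq:rsm}
X^{t+1}=X^t+\argmin_{D\in\cT^t}f(X^t+D),
\end{equation}
where $t$ counts periods and the $\cT^t$ are independent copies of the random space $\{BV^T:B\in\R^{m\times r}\}$. We study \eqref{eq:rsm} for this and other distributions of $\cT^t$.

\subsection{Losses with Sharp Directions}

\begin{assumption}[$k$ sharp directions]\label{ass}
The loss is $f(X)=g(X)+h(\cA X)$, where $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\cA:\R^{m\times n}\to\R^k$ is linear, and $h:\R^k\to\R\cup\{+\infty\}$ is closed and convex. The initial loss $f(X^0)$ is finite.
\end{assumption}

We write $\kappa=L/\mu$, denote the minimizer and the minimum by $X^*$ and $f^*$, and set $\Delta_0=f(X^0)-f^*$. The algorithm does not know $g$, $h$ or $\cA$.

\begin{remark}
No regularity of $h$ is assumed. Every quadratic with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_{mn}>0$ satisfies Assumption \ref{ass} with $\kappa=\lambda_{k+1}/\lambda_{mn}$. Other examples are $k$ linear constraints and, with $\kappa=1$, ridge-regularized fine-tuning of a linearized model on $k$ scalar outputs under any convex loss.
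\end{remark}

A distribution of subspaces \emph{tolerates} $k$ sharp directions if, for each $\kappa$, the ratio $(\EE f(X^T)-f^*)/\Delta_0$ for \eqref{eq:rsm} tends to zero uniformly over Assumption \ref{ass} as $T\to\infty$.

\section{Split Lazy Sampling}

\textbf{One frozen factor can be blocked by $r$ directions.} Suppose that the sharp directions all lie in one row of $X$. Up to rotation, this is the case when $\cA X$ lists margins $u^TXx_i$ with a common output vector $u$. The update $BV^T$ has only $r$ degrees of freedom in that row. Once $r$ of its entries are pinned, the rest of the row cannot move. Freezing $U$ instead has the same weakness in a column.

\textbf{Splits.} Each rank-one term of $UV^T$ stays in a fixed linear space as soon as either of its two vectors is frozen, and the choice can be made term by term. A \emph{split} is a pair $(a,b)$ of nonnegative integers with $a+b=r$. From now on $U\in\R^{m\times a}$ and $V\in\R^{n\times b}$ denote the independent Gaussian matrices of \emph{frozen} vectors. They define
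\begin{equation}\label{eq:T}
\cT(U,V)=\{UA+BV^T:\ A\in\R^{a\times n},\ B\in\R^{m\times b}\},
\end{equation}
a linear space of matrices of rank at most $r$. A \emph{schedule} is a nonempty set $\Sigma$ of splits. In each period we draw a split uniformly from $\Sigma$, draw $U$ and $V$, and set $\cT^t=\cT(U,V)$.

\textbf{The diagram of a schedule.} To a finite set $\Sigma$ of pairs of nonnegative integers we attach the Young diagram
\[
\Lambda(\Sigma)=\bigcup_{(a,b)\in\Sigma}[a+1]\times[b+1].
\]
We will show that a schedule tolerates $k$ sharp directions if and only if $k\le|\Lambda(\Sigma)|-2$. Table \ref{tab} lists four cases. Choosing a side at random roughly doubles the tolerance, whereas using both sides within one period makes it quadratic in $r$.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Rule & Schedule $\Sigma$ & Tolerance & $r=8$ & $r=64$\\
\midrule
LOZO & $\{(0,r)\}$ & $r-1$ & 7 & 63\\
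Random side & $\{(0,r),(r,0)\}$ & $2r-1$ & 15 & 127\\
Balanced split & $\{(\lfloor r/2\rfloor,\lceil r/2\rceil)\}$ & $\lfloor(r+2)^2/4\rfloor-2$ & 23 & 1087\\
LOZO-S & all splits & $\binom{r+2}{2}-2$ & \textbf{43} & \textbf{2143}\\
\bottomrule
\end{tabular}
\caption{The exact number of sharp directions tolerated by rank-$r$ subspace minimization.}
\label{tab}
\end{table}

\section{LOZO with Random Splits}

This section presents the algorithm, explains the mechanism behind it, and states the guarantees.

\subsection{Algorithm Development}

Algorithm \ref{alg} uses the schedule of all splits. Its perturbation is $Z=[U,B]\,[A^T,V]^T$, a product of two independent Gaussian factors with $r$ columns. It therefore has the same distribution as the perturbation of LOZO and can be stored or regenerated in the same way. The inner loop is Gaussian ZO-SGD on $(A,B)\mapsto f(X^t+UA+BV^T)$. As with LOZO, it is an inexact solver for \eqref{eq:rsm} and may be replaced by another one.

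\begin{algorithm}[ht]
\caption{LOZO with random splits (LOZO-S)}\label{alg}
\KwIn{weights $X$, rank $r$, number of periods $T$, period length $\nu$, step size $\alpha$, scale $\epsilon$.}
\For{$t=0,\dots,T-1$}{
Draw $a$ uniformly from $\{0,\dots,r\}$ and set $b=r-a$\;
Draw Gaussian $U\in\R^{m\times a}$ and $V\in\R^{n\times b}$\tcp*{Frozen for this period}
\For{$\nu$ steps}{
Draw Gaussian $A\in\R^{a\times n}$ and $B\in\R^{m\times b}$\;
Apply the update \eqref{eq:step} with $Z=UA+BV^T$\;
}
}
\end{algorithm}

\subsection{Passing Sharp Directions is a Sketching Problem}

\textbf{Imitating the ideal step.} At a point $X$, let $S=\range\cA^*+\R\nabla g(X)$, a space of dimension at most $k+1$. Suppose that $D\in\cT(U,V)$ has the same projection on $S$ as $X^*-X$. Moving along $D$ then changes $h$ exactly as moving toward $X^*$ does, and changes $g$ in the same way to first order. It remains to find such a $D$ with small norm. The space $\cT(U,V)$ is the range of the adjoint of the sketch
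\[
\cM G=(U^TG,\ GV),
\]
so we need $\cM$ to be stably injective on an arbitrary space $S$ of dimension $k+1$.

\textbf{Where the diagram comes from.} Take Gaussian vectors $u_i,v_j$ and read the functionals $G\mapsto u_i^TGv_j$ on $S$ in lexicographic order. By exchangeability, the information added at position $(i,j)$ is nonincreasing in both $i$ and $j$. The total information is limited by $\dim S$. If $|\Lambda(\Sigma)|>\dim S$, some corner $(a+1,b+1)$ of the diagram must therefore add little. All functionals preceding that corner are determined by $\cM G$ for the split $(a,b)$, so a matrix nearly invisible to $\cM$ would make the corner informative. Lemma \ref{lem:hidden} makes this precise.

\subsection{Convergence Analysis}

The first two theorems give the exact threshold. The negative results are proved in Appendix \ref{app:hard}, and the positive ones in Appendix \ref{app:conv}.

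\begin{theorem}\label{thm:threshold}
For each $r$ there is $c_r>0$ with the following property. For every schedule $\Sigma$, under Assumption \ref{ass} with $k\le|\Lambda(\Sigma)|-2$, recursion \eqref{eq:rsm} satisfies
\[
\EE f(X^T)-f^*\le\Big(1-\frac{c_r}{\kappa N}\Big)^T\Delta_0 .
\]
\end{theorem}

For the converse, take a subspace $S$, a unit matrix $Y\perp S$, and $M>0$, and define
\[
f_M(X)=\tfrac12\|X-Y\|^2+\tfrac M2\|P_SX\|^2,\qquad X^0=0.
\]
This quadratic satisfies Assumption \ref{ass} with $k=\dim S$, $\kappa=1$, $f_M^*=0$ and $\Delta_0=\frac12$. Fix any $T\ge1$ and $\bar f\ge\frac12$. Call a sequence $X^0=0,X^1,\dots,X^T$ \emph{admissible} if $f_M(X^t)\le\bar f$ for all $t$.

\begin{theorem}\label{thm:stall}
The following statements hold, with $S$ and $Y$ independent of $T$ and $\bar f$.
\begin{enumerate}
\item[(i)] For every schedule $\Sigma$ there are $S$ and $Y$, with $\dim S=|\Lambda(\Sigma)|-1$, such that the infimum of $f_M(X^T)$ over admissible sequences with $X^{t+1}-X^t\in\cT^t$ tends to $\frac12$ almost surely as $M\to\infty$.
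\item[(ii)] There are $S$ and $Y$, with $\dim S=\binom{r+2}{2}-1$, such that the infimum of $f_M(X^T)$ over admissible sequences with $\rank(X^{t+1}-X^t)\le r$ tends to $\frac12$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every descent method, including \eqref{eq:rsm}, generates admissible sequences. Part (i) also covers LOZO itself with any step size and period length, provided that the loss at the ends of periods stays bounded as $M$ grows. Part (ii) covers methods that choose both factors with full knowledge of the loss.
\end{remark}

The next two theorems determine how the rate depends on $r$ and $k$.

\begin{theorem}\label{thm:rate}
For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Under Assumption \ref{ass} with $k\le(1-\delta)r^2/2$, recursion \eqref{eq:rsm} with the schedule of all splits satisfies
\[
\EE f(X^T)-f^*\le\Big(1-\frac{c_\delta\,r^2}{\kappa N(r+k)}\Big)^T\Delta_0 .
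\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m=n\ge2r+4$, $0\le k\le n$ and $0<\mu\le L$. Let the $\cT^t$ be drawn independently from any fixed distribution over linear spaces of matrices of rank at most $r$. There are $f$ and $X^0$ satisfying Assumption \ref{ass}, with $\Delta_0>0$, such that recursion \eqref{eq:rsm} satisfies
\[
\EE f(X^T)-f^*\ge\Big(1-\frac{90\,r^2}{\kappa n(r+k)}\Big)_+^{2T}\Delta_0\qquad\text{for all }T\ge1.
\]
\end{theorem}

\textbf{The optimal number of periods.} Let $m=n\ge180r$ and $k\le\min\{n,(1-\delta)r^2/2\}$. Among all the distributions in Theorem \ref{thm:lower}, the best worst-case number of periods needed to reduce the expected gap by a factor $\varepsilon\le\frac12$ is
\[
\Theta_\delta\Big(\kappa\,\frac nr\Big(1+\frac kr\Big)\log\frac1\varepsilon\Big).
\]
Random splits attain it without knowing $k$. Taking $k=0$ shows that they lose at most a constant factor against LOZO in the worst case when no direction is sharp.

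\subsection{Inexact Solves and Multiple Layers}

\textbf{Inexact solves.} Theorems \ref{thm:threshold} and \ref{thm:rate} are proved one period at a time. They therefore hold, with half the constant, for any inner solver that achieves half of the exact decrease in conditional expectation.

For example, let $f$ be quadratic and assume exact arithmetic. Central differences give the gradient of $f$ along $\cT(U,V)$ with $O(rN)$ evaluations and $O(rN)$ extra memory. By interlacing, the restricted Hessian has at most $k$ eigenvalues above $L$ and none below $\mu$. Conjugate gradients thus halve the gap of the subproblem in $k+O(\sqrt\kappa)$ iterations. Under Theorem \ref{thm:rate}, the total number of evaluations is $O_\delta\big(\kappa N^2(1+k/r)(k+\sqrt\kappa)\log\frac1\varepsilon\big)$, whatever the $k$ largest eigenvalues are.

\textbf{Multiple layers.} Suppose that $J$ layers of sizes $m_\ell\times n_\ell$ use a common split and independent factors, and that $k$ counts the sharp directions of the whole model. Then Theorems \ref{thm:threshold} and \ref{thm:rate} hold with $N=\max_\ell\{m_\ell,n_\ell\}+\log J$; see Remark \ref{rem:layers}.

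\section{Conclusion and Limitations}

The choice of frozen vectors is invisible in a single perturbation, but it decides how many sharp directions a period can get around. Freezing one factor tolerates $r-1$ of them. A random split tolerates $\binom{r+2}{2}-2$, the most possible for descent by rank-$r$ updates, and attains the optimal rate for random subspace minimization in the range stated above.

Our theorems count periods. With plain ZO-SGD as the inner solver, the period length needed still grows with the sharp curvature. The analysis assumes strong convexity and a fixed sharp subspace, and the lower bound on the rate does not cover momentum across periods. The constants $c_r$ and $c_\delta$ from the proofs are very small, and the sharp dependence on $r$ for $k=(1-o(1))r^2/2$ remains open. We have not tested LOZO-S on language models.

\appendix

\section{Hard Instances}\label{app:hard}

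We write $E_{ij}=e_ie_j^T$ for the matrix units.

\subsection{Stalling above the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:stall}]
Every step $D=X^{t+1}-X^t$ of an admissible sequence satisfies
\begin{equation}\label{eq:adm}
\|D\|\le2\sqrt{2\bar f},\qquad\|P_SD\|\le2\sqrt{2\bar f/M}.
\end{equation}
Moreover $f_M(X^T)\ge\frac12(1-\langle X^T,Y\rangle)^2$, and the constant sequence has value $\frac12$. It is therefore enough to show, for each $t$, that $\langle D,Y\rangle\to0$ as $M\to\infty$, uniformly over the allowed steps satisfying \eqref{eq:adm}.

(i) Let $Y=E_{11}$, and let $S$ be spanned by the other $E_{ij}$ with $(i,j)\in\Lambda(\Sigma)$. Consider a period with split $(a,b)$. Almost surely, rows $2,\dots,a+1$ of $U$ are linearly independent. Hence there is a vector $x$ supported on $[a+1]$ with $x_1=1$ and $U^Tx=0$. Likewise there is $y$ supported on $[b+1]$ with $y_1=1$ and $V^Ty=0$. Every $D\in\cT(U,V)$ has $x^TDy=0$, and $xy^T-E_{11}\in S$. Thus $|\langle D,Y\rangle|\le\|x\|\|y\|\|P_SD\|$, where $x$ and $y$ do not depend on $M$.

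(ii) Let $\Lambda=\{(i,j):i+j\le r+2\}$ and $Y=(r+1)^{-1/2}\sum_{i+j=r+2}E_{ij}$. Let $S$ consist of the matrices supported on $\Lambda$ and orthogonal to $Y$. If $P_SD=0$, then $D$ agrees on $\Lambda$ with $\langle D,Y\rangle Y$. Its leading $(r+1)\times(r+1)$ block is then anti-triangular, with all anti-diagonal entries equal to $\langle D,Y\rangle/\sqrt{r+1}$. So $\rank D\le r$ and $P_SD=0$ imply $\langle D,Y\rangle=0$. The matrices of rank at most $r$ and norm at most $2\sqrt{2\bar f}$ form a compact set, which gives the uniform convergence.
\end{proof}

\subsection{Lower Bound on the Rate}

\begin{lemma}[Flanders \citep{flanders}]\label{lem:flanders}
Let $\cT\subset\R^{n\times n}$ be a linear space of matrices of rank at most $r$. There are $r$-dimensional subspaces $\mathcal U,\mathcal V\subset\R^n$ such that $x^TDy=0$ for all $D\in\cT$, $x\perp\mathcal U$ and $y\perp\mathcal V$.
\end{lemma}
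\begin{proof}
Take $D_0\in\cT$ of maximal rank, and let $U_0,V_0$ be orthonormal bases of its column and row spaces. For $x\perp U_0$, $y\perp V_0$ and every real $\theta$, maximality gives
\[
0=\det\big([U_0,x]^T(D_0+\theta D)[V_0,y]\big)=\theta\det(U_0^TD_0V_0)\,x^TDy+O(\theta^2).
\]
Hence $x^TDy=0$. Enlarge the two spaces to dimension $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $s=\lfloor k/2\rfloor$, and let $S$ be spanned by $E_{1j}$ and $E_{j1}$ for $2\le j\le s+1$. For a matrix $D$ write $D'=D-D_{11}E_{11}$, and define an inner product by $\|D\|_H^2=\mu D_{11}^2+L\|D'\|^2$. Let $f(X)=\frac12\|X\|_H^2$ on $S^\perp$ and $f=+\infty$ elsewhere, and let $X^0=E_{11}$. The hard instance will be a rotation of this one by $X\mapsto O_1XO_2^T$, with $O_1,O_2$ orthogonal.

Recursion \eqref{eq:rsm} reads $X^{t+1}=(I-\Pi^t)X^t$, where $\Pi^t$ is the $H$-orthogonal projection onto $\cT^t\cap S^\perp$. The mean $\bar\Pi=\EE\Pi^t$ is $H$-self-adjoint with spectrum in $[0,1]$. Apply Jensen's inequality first to the randomness and then to the spectral measure of $\bar\Pi$. This gives
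\[
\EE\|X^T\|_H^2\ge\|(I-\bar\Pi)^{T}X^0\|_H^2\ge(1-\sigma)^{2T}\|X^0\|_H^2,
\]
where the superscript on $I-\bar\Pi$ is a power and
\[
\sigma=\frac{\EE\|\Pi^0X^0\|_H^2}{\|X^0\|_H^2}=\EE\max_{0\ne D\in\cT^0\cap S^\perp}\frac{\mu D_{11}^2}{\mu D_{11}^2+L\|D'\|^2}.
\]
An empty maximum is zero. If $|D_{11}|\le R\|D'\|$ on $\cT^0\cap S^\perp$, the maximum is at most $R^2/\kappa$.

It suffices to bound the average of $\sigma$ over independent Haar rotations $O_1,O_2$. By Fubini's theorem we may fix $\cT^0$, and we may rotate $\cT^0$ instead of the instance. The two spaces of Lemma \ref{lem:flanders} are then distributed as the ranges of independent Gaussian matrices $U,V\in\R^{n\times r}$.

For $I\subset\{2,\dots,n\}$ with $|I|\ge r+2$, let $x_I$ be the shortest vector supported on $I$ with $U^T(e_1+x_I)=0$. Its squared norm is $e_1^TU(U_I^TU_I)^{-1}U^Te_1$, where $U_I$ consists of the rows in $I$. The inverse Wishart mean $\EE(U_I^TU_I)^{-1}=(|I|-r-1)^{-1}\mathrm{Id}$ gives $\EE\|x_I\|^2=r/(|I|-r-1)$. Define $y_I$ from $V$ in the same way.

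Let $x,y$ correspond to $I=\{2,\dots,n\}$, so that $\EE\|x\|^2=\EE\|y\|^2\le2r/n\le1$. From $(e_1+x)^TD(e_1+y)=0$ we may take $R^2=\|x\|^2+\|y\|^2+\|x\|^2\|y\|^2$, and then $\EE R^2\le6r/n$. If $k<4r+4$, then $r+k\le9r$ and this is at most $54r^2/(n(r+k))$.

If $k\ge4r+4$, then $s\ge2r+2$. Let $\tilde x,\tilde y$ correspond to $I=\{2,\dots,s+1\}$, so that their mean squared norms are at most $2r/s$. For $D\in\cT^0\cap S^\perp$ we have $e_1^TD\tilde y=\tilde x^TDe_1=0$, and therefore
\begin{align*}
0&=(e_1+x)^TD(e_1+\tilde y)+(e_1+\tilde x)^TD(e_1+y)-(e_1+x)^TD(e_1+y)\\
&=D_{11}+x^TD'\tilde y+\tilde x^TD'y-x^TD'y .
\end{align*}
We may take $R=\|x\|\|\tilde y\|+\|\tilde x\|\|y\|+\|x\|\|y\|$. Independence of $U$ and $V$ gives $\EE R^2\le36r^2/(ns)$. Since $r+k\le r+2s+1\le5s/2$, this is at most $90r^2/(n(r+k))$. In both cases, some rotation has $\sigma\le90r^2/(\kappa n(r+k))$.
\end{proof}

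\section{Convergence Analysis}\label{app:conv}

The analysis has three parts. We first reduce convergence to an interpolation problem. We then prove the diagram lemma, which yields Theorem \ref{thm:threshold}. Finally we sharpen the bound to obtain Theorem \ref{thm:rate}.

The letter $C$ denotes absolute constants. We use three standard facts, in which $V\in\R^{n\times s}$ is Gaussian.
\begin{itemize}
\item[(G1)] For a fixed linear map $\cL$ on $\R^{n\times n}$, we have $\EE\|\cL(VV^T/s-I)\|^2\le\frac2s\|\cL\|_\HS^2$. This follows from $\operatorname{Var}(v^TZv)\le2\|Z\|^2$, applied to each coordinate of $\cL$.
\item[(G2)] $\EE\|V\|_2^2\le C(n+s)$.
\item[(G3)] A nonzero polynomial $\varphi$ of degree at most $4$ in any number of independent standard normal variables satisfies $\PP(|\varphi|\le\theta\sqrt{\EE\varphi^2})\le C\theta^{1/4}$ for all $\theta>0$ \citep{cw}. Integrating this bound gives $\EE\log\varphi^2\ge\log\EE\varphi^2-C$.
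\end{itemize}

For a subspace $S$ and $Y\in S$, define
\[
\cost_S(Y)=\min\{\|A\|^2+\|B\|^2:\ P_S(UA+BV^T)=Y\},
\]
with value $+\infty$ if there is no solution. Appending columns to $U$ or $V$ cannot increase the cost. Since $\cM^*(A,B)=UA+BV^T$, a bound $\|\cM G\|^2\ge\lambda\|G\|^2$ on $S$ implies $\cost_S(Y)\le\|Y\|^2/\lambda$.

\begin{lemma}\label{lem:descent}
Let $\omega\ge1/N$ and $\pi\in(0,1]$. Suppose that $\PP(\cost_S(Y)\le\omega)\ge\pi$ for every $S$ of dimension at most $k+1$ and every unit $Y\in S$, the probability being over the split, $U$ and $V$. Under Assumption \ref{ass}, every $X$ with $f(X)<\infty$ satisfies
\[
\EE\min_{D\in\cT(U,V)}f(X+D)-f^*\le\Big(1-\frac{\pi^2}{C\kappa N\omega}\Big)(f(X)-f^*).
\]
\end{lemma}
\begin{proof}
Let $S=\range\cA^*+\R\nabla g(X)$. We have
\[
\|UA+BV^T\|^2\le(\|U\|_2^2+\|V\|_2^2)(\|A\|^2+\|B\|^2).
\]
By (G2) and Markov's inequality, the first factor exceeds $CN/\pi$ with probability at most $\pi/2$. Put $\Omega=CN\omega/\pi\ge1$. With probability at least $\pi/2$ there is thus $D\in\cT(U,V)$ with
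\[
P_SD=P_S(X^*-X),\qquad\|D\|^2\le\Omega\|X^*-X\|^2\le\frac{2\Omega}{\mu}(f(X)-f^*).
\]
For such a $D$ we have $\cA D=\cA(X^*-X)$ and $\langle\nabla g(X),D\rangle\le g(X^*)-g(X)$. Smoothness of $g$ and convexity of $h$ give, for $\theta\in[0,1]$,
\[
f(X+\theta D)\le f(X)-(\theta-\theta^2\kappa\Omega)(f(X)-f^*).
\]
Take $\theta=1/(2\kappa\Omega)$ on this event and $D=0$ otherwise.
\end{proof}

We next formalize the notion of a subspace that the sketch fails to see. Fix $U$, $V$ and $\rho,\eta>0$. A nonzero subspace $W$ with orthonormal basis $G_1,\dots,G_w$ is \emph{$(\rho,\eta)$-hidden} if the following conditions hold.
\begin{itemize}
\item[(H1)] Every $G\in W$ satisfies $\rho\|\cM G\|^2\le\eta\|G\|^2$ and $\|U^TGV\|^2\le\eta\|G\|^2$.
\item[(H2)] There are orthogonal projections $P$ on $\R^m$ and $Q$ on $\R^n$ such that the matrices $\bar G_l=PG_lQ$ satisfy
\[
\sum_l\|\bar G_l\|^2\ge\frac w2,\qquad\sum_l\bar G_l\bar G_l^T\preceq\rho I,\qquad\sum_l\bar G_l^T\bar G_l\preceq\rho I.
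\]
\end{itemize}
The following lemma is the core of both upper bounds.

\begin{lemma}\label{lem:hidden}
For $\delta,\gamma\in(0,1)$ there is $\zeta=\zeta(\delta,\gamma)\in(0,1)$ with the following property. Let $\Sigma\subset\{0,\dots,p-1\}^2$ be nonempty, and let $1\le\dim S\le(1-\delta)|\Lambda(\Sigma)|$. Then there is $(a,b)\in\Sigma$ such that, for every $\rho\ge p$, with probability at least $\delta/2$ over Gaussian $U\in\R^{m\times a}$ and $V\in\R^{n\times b}$, the space $S$ contains no $(\rho,\zeta p^2)$-hidden subspace of dimension at least $\gamma p^2$.
\end{lemma}
\begin{proof}
Put $\eta=\zeta p^2$, with $\zeta$ to be chosen at the end.

\emph{Step 1: some corner has a small score.} Take independent Gaussian vectors $u_1,\dots,u_p\in\R^m$ and $v_1,\dots,v_p\in\R^n$. Order $[p]^2$ lexicographically by $\prec$, and define
\begin{equation}\label{eq:score}
\sigma_{ij}=\max_{0\ne G\in S}\frac{(u_i^TGv_j)^2}{\eta\|G\|^2+\sum_{(i',j')\prec(i,j)}(u_{i'}^TGv_{j'})^2},\qquad\psi_{ij}=\EE\log(1+\sigma_{ij}).
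\end{equation}
Regard $z_{ij}=P_S(u_iv_j^T)$ as a vector in $S$. Then $\EE z_{ij}z_{ij}^T=I_S$ and
\[
\sigma_{ij}=z_{ij}^T\Big(\eta I_S+\sum_{(i',j')\prec(i,j)}z_{i'j'}z_{i'j'}^T\Big)^{-1}z_{ij}.
\]
The matrix determinant lemma and concavity of $\log\det$ give
\[
\sum_{i,j}\psi_{ij}=\EE\log\det\Big(I_S+\frac1\eta\sum_{i,j}z_{ij}z_{ij}^T\Big)\le\dim S\cdot\log(1+1/\zeta).
\]
Exchanging the column indices $j$ and $j+1$ sends $(i,j)$ to $(i,j+1)$ and sends the predecessors of the former into those of the latter. It preserves the joint distribution of the vectors, and extra predecessors only decrease \eqref{eq:score}. Hence $\psi_{i,j+1}\le\psi_{ij}$. Exchanging the row indices $i$ and $i+1$ gives $\psi_{i+1,j}\le\psi_{ij}$ in the same way. The minimum of $\psi$ over $\Lambda(\Sigma)$ is therefore attained at $(a+1,b+1)$ for some $(a,b)\in\Sigma$. Since $\psi\ge0$,
\begin{equation}\label{eq:corner}
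\psi_{a+1,b+1}\le(1-\delta)\log(1+1/\zeta).
\end{equation}

\emph{Step 2: a hidden subspace forces a large score.} Write $U=[u_1,\dots,u_a]$, $V=[v_1,\dots,v_b]$, $u=u_{a+1}$, $v=v_{b+1}$ and $V'=[v_{b+2},\dots,v_p]$. At the corner, the denominator in \eqref{eq:score} is
\begin{equation}\label{eq:den}
\eta\|G\|^2+\|U^TGV\|^2+\|U^TGV'\|^2+\|U^TGv\|^2+\|u^TGV\|^2.
\end{equation}
Condition on a value of $(U,V)$ for which $S$ contains a hidden subspace of dimension $w\ge\gamma p^2$. Expectations in this step are over $u,v,V'$. We test \eqref{eq:score} with
\[
G=\sum_{l=1}^w(u^T\bar G_lv)\,G_l .
\]
The coefficients have second-moment matrix $\Gamma=(\langle\bar G_l,\bar G_{l'}\rangle)_{l,l'}$. We have $\Gamma\preceq I$, because $Z\mapsto PZQ$ is an orthogonal projection. Thus $\EE\|\cL G\|^2\le\sum_l\|\cL G_l\|^2$ for each fixed linear map $\cL$. By (H1) and $p\le\rho$, each of the first three terms of \eqref{eq:den} has mean at most $\eta w$.

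For the fourth term, put $H_l=U^TG_l$ and $\cL(Z)=\sum_lH_lZ\bar G_l^T$. Then $U^TGv=\cL(vv^T)u$. By (H2) and $\Gamma\preceq I$,
\[
\|\cL(I)\|^2=\big\|[H_1,\dots,H_w][\bar G_1,\dots,\bar G_w]^T\big\|^2\le\rho\sum_l\|H_l\|^2,\qquad
\|\cL\|_\HS^2=\sum_{l,l'}\langle H_l,H_{l'}\rangle\Gamma_{ll'}\le\sum_l\|H_l\|^2.
\]
So (G1) gives $\EE\|U^TGv\|^2=\EE\|\cL(vv^T)\|^2\le(\rho+2)\sum_l\|U^TG_l\|^2$. By transposition, the fifth term has mean at most $(\rho+2)\sum_l\|G_lV\|^2$. By (H1) and $\rho\ge1$, these two bounds sum to at most $3\eta w$. Hence \eqref{eq:den} has mean at most $6\eta w$.

The numerator is $\varphi^2$, where $\varphi=\sum_l(u^T\bar G_lv)(u^TG_lv)$ is a polynomial of degree $4$ with mean $\sum_l\|\bar G_l\|^2\ge w/2$. In particular $G\ne0$ almost surely. Apply (G3) to the numerator and Jensen's inequality to the denominator. For an absolute constant $C_0$ we obtain
\[
\EE[\log(1+\sigma_{a+1,b+1})\mid U,V]\ge\log(w^2/4)-C-\log(6\eta w)\ge\log(\gamma/\zeta)-C_0.
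\]

\emph{Step 3: comparison.} Choose $\zeta$ so small that
\[
(1-\delta/2)\big(\log(\gamma/\zeta)-C_0\big)>(1-\delta)\log(1+1/\zeta).
\]
If the event in Step 2 had probability greater than $1-\delta/2$, we would contradict \eqref{eq:corner}.
\end{proof}

To verify the second inequality in (H1), we use the following quantity. Let $\Xi_1$ be the squared Hilbert--Schmidt norm of $Z\mapsto U^TZ$ on the space $\{GV:G\in S\}$. This space is independent of $U$, so
\begin{equation}\label{eq:xi}
\EE\,\Xi_1\le a\dim S .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $1\le\dim S\le k+1\le|\Lambda(\Sigma)|-1$. Put $p=r+1$, $\delta=\gamma=p^{-2}$, $\rho=4p^5$ and $\eta=\zeta(\delta,\gamma)p^2$. Since $|\Lambda(\Sigma)|\le p^2$, Lemma \ref{lem:hidden} applies and provides a split $(a,b)\in\Sigma$. For this split, \eqref{eq:xi} gives $\PP(\Xi_1>\rho)\le p^3/\rho=\delta/4$. So, with probability at least $\delta/4$, we have $\Xi_1\le\rho$ and no line in $S$ is hidden.

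On this event, suppose that a unit $G\in S$ had $\rho\|\cM G\|^2\le\eta$. Then $\|U^TGV\|^2\le\rho\|GV\|^2\le\eta$. The line through $G$ would be hidden, with $P=I$ and $Q=I$, a contradiction. Thus $\|\cM G\|^2\ge(\eta/\rho)\|G\|^2$ on $S$.

The split $(a,b)$ is drawn with probability at least $1/p$. Lemma \ref{lem:descent} therefore applies with $\omega=\rho/\eta$ and $\pi=\delta/(4p)$, both of which depend only on $r$. Iterating over the independent periods proves the theorem.
\end{proof}

We turn to the sharp rate. A second application of Lemma \ref{lem:hidden} shows that, apart from a small exceptional space, the sketch has eigenvalues of order at least $r$.

\begin{lemma}\label{lem:bulk}
For $\delta,\gamma\in(0,1)$ there is $c=c(\delta,\gamma)>0$ with the following property. Let $r\ge128/\delta$, $r_1=\lfloor\delta r/16\rfloor$ and $1\le\dim S\le(1-\delta)r^2/2+1$. There is a pair $(a,b)$ with $a+b=r-r_1$ such that, with probability at least $\delta/8$, the quadratic form $\|\cM G\|^2$ on $S$ has fewer than $2\gamma r^2$ eigenvalues in $[0,cr]$.
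\end{lemma}
\begin{proof}
Note that $r_1\ge\delta r/32$. Let $\Sigma'=\{(a,b):a+b=r-r_1,\ a,b\ge r_1\}$. Its diagram contains every $(i,j)$ with $i+j\le r-2r_1+2$, as one sees by taking $a=\max\{r_1,i-1\}$. Hence
\[
|\Lambda(\Sigma')|\ge\frac{(r-2r_1)^2}{2}\ge\Big(1-\frac\delta4\Big)\frac{r^2}{2},\qquad
\dim S\le\Big(1-\frac{3\delta}4\Big)\frac{r^2}2\le\Big(1-\frac\delta2\Big)|\Lambda(\Sigma')|.
\]
Apply Lemma \ref{lem:hidden} with parameters $\delta/2$, $\gamma$ and $p=r$ to obtain $\zeta$ and $(a,b)\in\Sigma'$. Put $\eta=\zeta r^2$ and $\rho=\beta r$, where $\beta\ge1$ is chosen below. With probability at least $\delta/4$, no subspace of $S$ of dimension at least $\gamma r^2$ is $(\rho,\eta)$-hidden.

Let $(F_i)$ be an orthonormal basis of $S$. Let $P$ and $Q$ be the spectral projections of $\sum_iF_iF_i^T$ and $\sum_iF_i^TF_i$ for the eigenvalues at most $\rho$. Both sums have trace at most $r^2$, so $P^\perp$ and $Q^\perp$ have rank at most $r/\beta$. Define
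\[
\Xi_2=\sum_i\Big(\|P^\perp(UU^T/a-I)F_i\|^2+\|F_i(VV^T/b-I)Q^\perp\|^2\Big),\qquad
\Xi_3=\|P^\perp U\|_2^2+\|Q^\perp V\|_2^2 .
\]
By \eqref{eq:xi}, (G1) and (G2), we have $\EE\Xi_1\le r^3$, $\EE\Xi_2\le4r^3/(\beta r_1)$ and $\EE\Xi_3\le Cr$. By Markov's inequality we can choose $\beta=\beta(\delta,\gamma)$ so that, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:good}
\frac{\Xi_1}{\rho}\le\gamma r^2,\qquad2\Xi_2\le\frac{\gamma r^2}{4},\qquad\frac{2r\,\Xi_3}{\beta r_1^2}\le\frac14 .
\end{equation}

Set $c=\zeta/\beta$, so that $cr=\eta/\rho$. Suppose that \eqref{eq:good} holds and that the eigenvectors with eigenvalues in $[0,cr]$ span a space $W_0$ of dimension at least $2\gamma r^2$. It suffices to exhibit a hidden subspace of dimension at least $\gamma r^2$.

The map defining $\Xi_1$ has at most $\Xi_1/\rho$ singular values above $\sqrt\rho$. Hence $\|U^TGV\|^2\le\rho\|GV\|^2$ on a subspace of $S$ of codimension at most $\gamma r^2$. Its intersection $W$ with $W_0$ has dimension $w\ge\gamma r^2$ and satisfies (H1).

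Let $(G_l)$ be an orthonormal basis of $W$, and let $\bar G_l=PG_lQ$. Since $W\subset S$, we have $\sum_l\bar G_l\bar G_l^T\preceq P(\sum_iF_iF_i^T)P\preceq\rho I$, and similarly on the other side. Finally, use the identity
\[
P^\perp G=\tfrac1aP^\perp U(U^TG)-P^\perp(UU^T/a-I)G
\]
and its counterpart for $GQ^\perp$. Together with $\|\cM G_l\|^2\le r/\beta$ and \eqref{eq:good}, they give
\[
w-\sum_l\|\bar G_l\|^2\le\sum_l\big(\|P^\perp G_l\|^2+\|G_lQ^\perp\|^2\big)\le\frac{2\Xi_3}{r_1^2}\sum_l\|\cM G_l\|^2+2\Xi_2\le\frac w2 .
\]
Thus (H2) holds as well.
\end{proof}

It remains to remove the exceptional space. A \emph{decoder} for a sketch $\cM$ on $S$ is a linear map $\cD$ into $\R^{m\times n}$, together with a subspace $K$, such that $G-\cD\cM G\in K$ for all $G\in S$. Its \emph{defect} is $\dim K$ and its \emph{size} is $\|\cD\|_\HS^2$. The next lemma reduces the defect at a small cost in size.

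\begin{lemma}\label{lem:refine}
Suppose that a fixed sketch $\cM$ has a decoder on $S$ of defect at most $d$ and size $\tau$, where $d>0$. Let $\cM'G=(U'^TG,GV')$ for independent Gaussian $U',V'$ with $s$ columns each, and put $\theta=\sqrt d/s$. Then $(\cM,\cM')$ has a decoder on $S$ with expected defect at most $16\theta d$ and expected size at most $(1+16\theta)\tau+4d/s$.
\end{lemma}
\begin{proof}
Let $(\cD,K)$ be the given decoder, and let $(G_l)$ be an orthonormal basis of $K$. Let $P$ be the spectral projection of $\sum_lG_lG_l^T$ for the eigenvalues at most $\sqrt d$. Then $\rank P^\perp\le\sqrt d$. Define
\[
\cE(A,B)=\tfrac1sP_K(P^\perp U'A+PBV'^T).
\]
For $G\in K$ we have $\cE^*G=\frac1s(U'^TP^\perp G,\,PGV')$, so $\EE\|\cE\|_\HS^2\le d/s$. Moreover $\cE\cM'=P_K+\cN$, where
\[
\cN Z=P_K\big(P^\perp(U'U'^T/s-I)Z\big)+P_K\big(PZ(V'V'^T/s-I)\big).
\]
Fix $Z$. The maps $R\mapsto P^\perp RZ$ and $R\mapsto P_K(PZR)$ have squared Hilbert--Schmidt norms $\rank(P^\perp)\|Z\|^2$ and $\sum_l\|Z^TPG_l\|^2$, and both are at most $\sqrt d\,\|Z\|^2$. The two terms of $\cN Z$ are independent and centered, so (G1) gives
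\begin{equation}\label{eq:noise}
\EE\|\cN Z\|^2\le4\theta\|Z\|^2 .
\end{equation}

Split the singular value decomposition of $\cN|_K$ at $\frac12$. This gives $\cN|_K=\cN_0+\cN_1$ with $\|\cN_0\|_2\le\frac12$ and $\rank\cN_1\le4\|\cN|_K\|_\HS^2$. Put
\[
\cJ=(I_K+\cN_0)^{-1},\qquad K'=\range(\cJ\cN_1),\qquad\cR=(I-P_{K'})(I-\cJ\cE\cM').
\]
Then $\|\cJ\|_2\le2$, and \eqref{eq:noise} gives $\EE\dim K'\le16\theta d$. For $G\in K$ we have $\cJ\cE\cM'G=G+\cJ\cN_1G$, so $\cR$ vanishes on $K$. For $Z\perp K$ we have $\cJ\cE\cM'Z=\cJ\cN Z\in K$, so $\|\cR Z\|^2\le\|Z\|^2+4\|\cN Z\|^2$. Consequently $\EE\|\cR Z\|^2\le(1+16\theta)\|Z\|^2$ for every fixed $Z$.

Define $\cD^+(y,y')=\cR\cD y+\cJ\cE y'$. For $G\in S$ we have $\cR\cD\cM G=\cR G$, because $G-\cD\cM G\in K$. Hence
\[
G-\cD^+(\cM G,\cM'G)=P_{K'}(I-\cJ\cE\cM')G\in K'.
\]
Thus $(\cD^+,K')$ is a decoder. Its size is $\|\cR\cD\|_\HS^2+\|\cJ\cE\|_\HS^2$, whose mean obeys the stated bound.
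\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The hypothesis implies $k\le\binom{r+2}{2}-2$, so Theorem \ref{thm:threshold} covers the finitely many $r<128/\delta$. Assume $r\ge128/\delta$. Fix $S$ of dimension $q\le k+1$ and a unit $Y\in S$. Below, $C_\delta$ denotes constants depending only on $\delta$.

Let $r_1=\lfloor\delta r/16\rfloor\ge8$, and let $s$ be the largest power of two not exceeding $r_1/8$. Then $s\ge\delta r/512$. Take $(a,b)$ and $c$ from Lemma \ref{lem:bulk} with $\gamma=2^{-41}\delta^2$. We expose the frozen columns in three phases.

\emph{Phase 1: most of $S$.} Expose $a$ left and $b$ right columns. Let $K$ be spanned by the eigenvectors of $\|\cM G\|^2$ on $S$ with eigenvalues at most $cr$. Let $\cD$ be the pseudoinverse of $\cM$ restricted to $S\cap K^\perp$. With probability at least $\delta/8$, this decoder has defect at most $d_0=\min\{q,2\gamma r^2\}$ and size at most $\tau_0=q/(cr)$. Condition on such an outcome.

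\emph{Phase 2: all of $S$.} Put $d_i=16^{-i}d_0$, $s_i=2^{-i}s$ and $\theta_i=\sqrt{d_i}/s_i=2^{-i}\theta_0$. The choice of $\gamma$ gives $\theta_0\le2^{-11}$. For $i=0,1,\dots$, as long as $d_i\ge1$, apply Lemma \ref{lem:refine} with $d=d_i$ and with $s_i$ fresh columns on each side. Here $s_i=\sqrt{d_i}/\theta_i\ge1$, so $s_i$ is an integer. Stop and declare failure if the new defect exceeds $d_{i+1}$.

By Markov's inequality, the probability of failure is at most $\sum_i256\,\theta_i\le\frac14$. If there is no failure, the final defect is less than one and hence zero. Counting the size as zero after a failure, the expected final size is at most
\[
\prod_i(1+16\theta_i)\cdot\Big(\tau_0+\sum_i\frac{4d_i}{s_i}\Big)\le2\tau_0+\frac{5d_0}{s}.
\]
With probability at least $\frac12$, the combined sketch, which we again call $\cM$, therefore has a map $\cD$ with
\[
\cD\cM P_S=P_S,\qquad\tau:=\|\cD\|_\HS^2\le8\tau_0+\frac{20d_0}{s}\le\frac{C_\delta\,q}{r}.
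\]
This phase uses at most $2s$ columns on each side. Condition on its success.

\emph{Phase 3: the target $Y$.} Take a fresh Gaussian $V''\in\R^{n\times s}$, and put
\[
B''=YV''/s,\qquad y=\cD^*\big(Y(I-V''V''^T/s)\big).
\]
Since $P_S\cM^*\cD^*=P_S$, we have $P_S(B''V''^T+\cM^*y)=Y$. Hence $\cost_S(Y)\le\|B''\|^2+\|y\|^2$. We have $\EE\|B''\|^2=1/s$. The map $R\mapsto YR$ has operator norm at most one, so (G1) gives $\EE\|y\|^2\le2\tau/s$. With probability at least $\frac12$,
\[
\cost_S(Y)\le\frac{2(1+2\tau)}{s}\le C_\delta\,\frac{r+k}{r^2}=:\omega .
\]

\emph{The random split.} The three phases fit into every split $(a',b')$ with $a'\ge a+2s$ and $b'\ge b+3s$. Among the $r+1$ splits, $r_1-5s+1\ge3r_1/8$ have this property. Therefore
\[
\PP(\cost_S(Y)\le\omega)\ge\frac{3r_1}{8(r+1)}\cdot\frac\delta8\cdot\frac14\ge\frac{\delta^2}{C}.
\]
We may take $C_\delta\ge1$, so that $\omega\ge1/r\ge1/N$. Lemma \ref{lem:descent} and independence of the periods complete the proof.
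\end{proof}

\begin{remark}[Multiple layers]\label{rem:layers}
View the $J$ layers as the blocks of one block-diagonal matrix, and stack their frozen factors into $U$ and $V$. The bounds on $\cost_S(Y)$ do not depend on the matrix dimensions, so they remain valid. In Lemma \ref{lem:descent}, the space $S$ now consists of block-diagonal matrices. Replacing $UA+BV^T$ by its block-diagonal part preserves its projection on $S$. The result is an allowed update, and its squared norm is at most $\max_\ell(\|U_\ell\|_2^2+\|V_\ell\|_2^2)\cdot(\|A\|^2+\|B\|^2)$. By (G2) and Gaussian concentration, this maximum has mean $O(\max_\ell\{m_\ell,n_\ell\}+\log J)$. The rest of the proof is unchanged.
\end{remark}

\end{document}
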